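\documentclass{article}

\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\rdm}{\mathfrak{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\etr}{\epsilon_{tr}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{A short proof that contrastive learning\\ recovers the transition kernel of a diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier trained to tell true transitions of a Markov process from artificial ones defines an estimate of the transition kernel. For Langevin diffusions, Liu, Ravikumar and Risteski showed that a small squared loss makes this estimate accurate: in KL divergence if it lies near the true kernel, and in a weighted $L^1$ distance in general.

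We derive both guarantees from one algebraic identity, without Taylor expansions or quoted heat kernel estimates. The shorter proofs also give stronger statements. The KL bound holds in a neighborhood of any size, and its dependence on the contrast distribution is quadratic instead of quintic. The $L^1$ bound holds for every estimated transition density and comes with a bound in total variation. We also prove the accompanying sample complexity bound, with a better rate.
\end{abstract}

\section{Introduction}

Contrastive learning turns density estimation into classification. For a time series, the classifier sees a pair of points and must decide whether the second followed the first or was drawn from a known contrast distribution $q$. The odds it reports, multiplied by $q$, give an estimate $p$ of the true transition kernel $p_*$.

The main result of \citet{liu} is that, for a Langevin diffusion, a nearly optimal squared loss forces $p$ to be close to $p_*$. It has a local form and a global form (their Theorems 2 and 3), which they prove separately. The local proof establishes strong convexity of the loss by expanding it up to the fourth derivative. The global proof assumes that $p$ is itself the kernel of a diffusion, applies the Gaussian estimates of \citet{gobet} to both kernels, and integrates the resulting bounds.

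The obstacle in both cases is that the classifier saturates. Where $p$ is very large, a large error in $p$ barely changes the loss. Our main observation is that the global proof can ignore this region. Two probability densities have equal mass, so their $L^1$ distance is determined by the set $\{p\le p_*\}$, and on that set the loss controls the error directly. We then need only one fact about the diffusion, an upper bound on $\sup p_*$, which we obtain by a change of variables. In the local case saturation is excluded by hypothesis, and the inequality $\KL\le\chi^2$ finishes the proof.

The whole argument consists of Lemma~\ref{lem:id} and Sections~\ref{sec:kl} and~\ref{sec:l1}. The other sections supply the sample complexity bound and treat Gaussian contrast distributions, so that all three theorems of \citet{liu} are covered. We number our theorems as they do.

\section{Related Work}

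Density estimation by classification against noise was developed by \citet{nce}, and \citet{menon} express the excess risk of a proper loss as a Bregman divergence between density ratios. Lemma~\ref{lem:id} is the elementary squared-loss case of this relation. Its two ingredients also appear in \citet{liu}; what changes here is how they are used.

Three other works are close to ours. \citet{tosh} pass from the squared contrastive loss to an error in the odds, assuming that the learned and optimal classifiers stay away from $1$. \citet{qiu} recover low-rank transition kernels from the logistic loss, with a bounded model class and a contrast density bounded below. \citet{xu} mixes the kernel with a restart law and obtains $L^2$ and total variation bounds from the logistic loss, for candidates bounded above and below.

There are two differences. First, each of these works prevents saturation through an upper bound on the learned model, and our global theorem needs no such bound. Second, the two results on kernels use a contrast density bounded below with respect to a finite reference measure, so they do not give the bounds on $\R^d$ considered here.

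The remaining tools are classical. Computing total variation from the deficit alone goes back to \citet{scheffe}. Our bound on $\sup p_*$ conditions on all but finitely many directions of the noise, as in the stratification method \citep{dls}. For the sample complexity we use blocking \citep{yu,mohri} and reflection coupling \citep{lindvall,bubeck}, which also underlie the analysis of \citet{liu}, together with a tail bound of \citet{borell}. We claim no new technique in that part.

\section{Main Results}

We describe the model and the task, record the identity behind the proofs, and then state the theorems.

\subsection{Setup}

The data come from the Langevin diffusion
\begin{equation}\label{eq:sde}
dx_t=-\nabla f(x_t)\,dt+\sqrt2\,dW_t
\end{equation}
in $\R^d$, started from its stationary density $\nu\propto e^{-f}$. (We reserve $\pi$ for the number.) Let $B=\E_\nu\|x\|$, and let $p_*(x,x')$ be the transition density over a time step $\eta>0$.

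\begin{assumption}[Potential]\label{as:f}
The function $f$ is $C^2$, is minimized at $0$, and satisfies $\rho I\preceq\nabla^2f\preceq LI$ with $\rho>0$.
\end{assumption}

This is in force throughout. It follows from Assumptions 1--3 of \citet{liu}, with $L$ equal to their $L_0$. For a function $g$ of two points we write
\[
\avg{g}=\iint g(x,x')\,dx'\,\nu(x)\,dx .
\]

\subsubsection{Contrastive learning task}

Fix a positive contrast density $q(x,\cdot)$. A trajectory of length $T$ gives $m=\lfloor T/2\eta\rfloor$ examples $Z_i=(x_{2i\eta},x_i',y_i)$, $0\le i<m$. The labels $y_i$ are independent fair bits. If $y_i=1$ then $x_i'=x_{(2i+1)\eta}$, and otherwise $x_i'$ is a fresh draw from $q(x_{2i\eta},\cdot)$.

We measure the quality of the contrast by
\[
w=\frac{(p_*+q)^3}{q^2},\qquad \kappa=\avg{w}.
\]
The standing condition of \citet{liu} is that, for some $c_q\ge1$,
\begin{equation}\label{eq:cq}
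1/c_q\le p_*/q\le c_q .
\end{equation}
Under this condition,
\begin{equation}\label{eq:w}
\frac{w}{p_*}=\Big(1+\frac{p_*}{q}\Big)^2\Big(1+\frac{q}{p_*}\Big)\le2(1+c_q)^2,
\qquad\text{and so}\qquad \kappa\le 2(1+c_q)^2,
\end{equation}
because each bracket is at most $1+c_q$ and one of them is at most $2$. We allow $q$ to depend on $x$, but do not require it to. This includes the Gaussian centered at $x$ that \citet{liu} use in proving their Theorem 3.

Let $\gH$ be a class of classifiers $h(x,x')\in[0,1]$. Write $R(h)=\E(h(x,x')-y)^2$ for the population risk, $\hat R(h)$ for the average loss on the $m$ examples, and $\Phi=\sup_{h\in\gH}|\hat R(h)-R(h)|$ for the generalization gap. Suprema over $\gH$ are assumed measurable. The next assumption is used only in Theorem~\ref{thm:gen}.

\begin{assumption}[Rademacher complexity]\label{as:rad}
There is $K\ge1$ such that for all $n\ge2$,
\[
\rdm_n(\gH):=\E\sup_{h\in\gH}\Big|\frac1n\sum_{i=1}^n\varepsilon_ih(\xi_i)\Big|\le K\sqrt{\frac{\log n}{n}},
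\]
where the $\xi_i$ are independent copies of $(x_0,x_0')$ and the $\varepsilon_i$ are independent uniform signs.
\end{assumption}

\subsection{Characterizing the Excess Risk given Infinite Data}

A classifier $h<1$ defines the kernel $p=qh/(1-h)$, so that $h=p/(p+q)$. Put $h^*=p_*/(p_*+q)$ and $\epsilon_\star=R(h^*)$.

\begin{lemma}[Excess risk]\label{lem:id}
Let $D=(h-h^*)^2(p_*+q)$. Then $R(h)-\epsilon_\star=\frac12\avg{D}$, and pointwise
\begin{equation}\label{eq:id}
|p-p_*|=\frac{p+q}{p_*+q}\,\sqrt{wD}.
\end{equation}
\end{lemma}

\begin{proof}
The pair $(x,x')$ has density $\nu\,(p_*+q)/2$, and $\E[y\mid x,x']=h^*$ by Bayes' rule. Hence $R(h)-R(h^*)=\E(h-h^*)^2=\frac12\avg{D}$. Identity \eqref{eq:id} is a rearrangement of $h-h^*=\frac{q(p-p_*)}{(p+q)(p_*+q)}$.
\end{proof}

\subsection{Statement of main results}

\paragraph{Sample complexity bounds}
The first theorem says how long the trajectory must be for the generalization gap to be small.

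\begin{theorem}\label{thm:gen}
Suppose Assumption~\ref{as:rad} holds and $\eta\le1/L$. Let $0<\delta\le\frac12$, $0<\Delta\le1$ and $\Lambda=\log\frac{eK}{\delta\Delta}$. There is an absolute constant $C$ such that $T\ge CB^2K^2\Lambda^4/\Delta^2$ implies $\Phi\le\Delta$ with probability at least $1-\delta$.
\end{theorem}

Since $\Lambda^4=O(K/(\delta\Delta))$, the length $T=\Omega\big(\frac{B^2K^3}{\delta^2\Delta^3}(\log\frac1\delta)^{3/2}\big)$ stated by \citet{liu} is sufficient.

\paragraph{From the classifier to the kernel}
The next two theorems concern a classifier $h\in\gH$ such that
\begin{equation}\label{eq:H}
\hat R(h)\le\epsilon_\star+\etr,\qquad \Phi\le\etr,\qquad \int p(x,x')\,dx'=1\ \text{ for all }x.
\tag{H}
\end{equation}
The last condition says that $p$ is a transition density. \citet{liu} assume it in both of their proofs, and the example at the end of this section shows that it cannot be dropped. The first two conditions give $R(h)\le\epsilon_\star+2\etr$, so by Lemma~\ref{lem:id},
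\begin{equation}\label{eq:D}
\avg{D}\le4\etr .
\end{equation}

\paragraph{Guarantees for $p$ close to $p_*$}
If the ratio $p/p_*$ is bounded on both sides, the KL divergence is linear in the loss.

\begin{theorem}\label{thm:kl}
Assume \eqref{eq:H} and \eqref{eq:cq}, and suppose $\Delta_{\min}\le p/p_*\le\Delta_{\max}$, where $0<\Delta_{\min}\le1\le\Delta_{\max}$. Then
\[
\E_{x\sim\nu}\,\KL\big(p_*(x,\cdot)\,\|\,p(x,\cdot)\big)\le\frac{8\Delta_{\max}^2(1+c_q)^2}{\Delta_{\min}}\,\etr .
\]
In particular, if $\Delta_{\max}\le\frac76$, the left side is at most $2(1+c_q)^5\etr/\Delta_{\min}^2$.
\end{theorem}

The last sentence is Theorem 2 of \citet{liu}.

\paragraph{Guarantees for arbitrary $p$}
Now we assume nothing about $p$ beyond \eqref{eq:H}. Set
\[
M_\eta=(4\pi\eta)^{-d/2}(1-L\eta/2)^{-d}.
\]

\begin{theorem}\label{thm:l1}
Assume \eqref{eq:H} and $\kappa<\infty$. Then $\E_{x\sim\nu}\TV\big(p_*(x,\cdot),p(x,\cdot)\big)\le2\sqrt{\kappa\etr}$. If $\eta\le1/L$, then also
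\begin{equation}\label{eq:main}
\mathop{\E}_{x\sim\nu,\;x'\sim p_*(x,\cdot)}\big|p(x,x')-p_*(x,x')\big|
\le4M_\eta\sqrt{\kappa\etr}
\le\sqrt{8\kappa}\cdot\sqrt{2\etr}\,\sqrt{\nu(0)}\Big(\frac1{\rho\eta^2}\Big)^{d/4}.
\end{equation}
\end{theorem}

The outer inequality is Theorem 3 of \citet{liu}, with $\sqrt{8\kappa}$ as the constant in their $O(\cdot)$. Under condition \eqref{eq:cq}, this constant is at most $4(1+c_q)$ by \eqref{eq:w}. For the Gaussian contrast in their proof, condition \eqref{eq:cq} is not needed: Appendix~\ref{app:gauss} shows that
\begin{equation}\label{eq:gauss}
\kappa\le8a^de^{3dL\eta}\qquad\text{if }q(x,\cdot)=\gN(x,2a\eta I),\quad a\ge1,\quad \eta\le\tfrac1{3L}.
\end{equation}
Their hidden constant is exponential in $d$. Ours is an absolute constant when $a=1$ and $\eta\le1/(3dL)$.

One example shows the limits of these results. Take $f=\rho\|x\|^2/2$ and $q=p_*$, so that $p_*(x,\cdot)$ is a Gaussian with maximum at least $(4\pi\eta)^{-d/2}$. Let $g(x,\cdot)$ be the uniform density on a ball about its mode, and let the radius tend to $0$. For $p=(1-s)p_*+sg$ with $0<s<1$, the limiting excess risk is at most $s^2/4$. In the limit, TV and KL are at least $s$, and the left side of \eqref{eq:main} is at least $s(4\pi\eta)^{-d/2}$. So a KL bound linear in the excess risk must involve $\Delta_{\max}$, and the factor $M_\eta$ is optimal up to a constant when $\eta\le1/(dL)$. Likewise, $p=(1-s)p_*$ and $p=p_*+g$ show that Theorems~\ref{thm:kl} and~\ref{thm:l1}, respectively, fail without normalization.

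\section{Generalization Machinery for Non-iid Data}

This section is needed only for Theorem~\ref{thm:gen}. We begin with the standard bound for independent data. If $\Phi_N^{\rm iid}$ is the gap on $N\ge3$ independent copies of $Z_0$, then for $t>0$,
\begin{equation}\label{eq:iid}
\Pr\Big(\Phi^{\rm iid}_N>9K\sqrt{\tfrac{\log N}{N}}+t\Big)\le e^{-2Nt^2}.
\end{equation}
To check the constants, write the loss as $y+(h^2-2yh)$. The second term is $2$-Lipschitz in $h\in[0,1]$ and vanishes at $0$. Symmetrization bounds its expected uniform deviation by twice its Rademacher complexity, which is at most $4\rdm_N(\gH)$ by the contraction principle \citep[Theorem 4.12]{lt}. Thus $\E\Phi^{\rm iid}_N\le8\rdm_N(\gH)+1/(2\sqrt N)$. Changing one example moves the gap by at most $1/N$, so the bounded differences inequality \citep{mcdiarmid} gives \eqref{eq:iid}.

\subsection{Proving \texorpdfstring{$\beta$}{beta}-mixing}

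Let $P_t(x)$ be the law of $x_t$ given $x_0=x$. The mixing coefficient $\beta(t)=\E_{x\sim\nu}\TV(P_t(x),\nu)$ is nonincreasing in $t$. We need it to decay faster than the rate $B/\sqrt t$ used by \citet{liu}.\footnote{Their Appendix A.2 takes about $K/\Delta$ blocks, whereas \eqref{eq:iid} calls for at least $K^2/\Delta^2$. With that many blocks, their calculation leads to a length $T$ of order $\Delta^{-6}$ instead of $\Delta^{-3}$.}

\begin{lemma}\label{lem:mix}
For every integer $k\ge1$, $\beta(32B^2k^3)\le3\cdot2^{-k}$.
\end{lemma}

\begin{proof}
Put $r=5Bk$ and $s=32B^2k^2$. The lemma of \citet{borell} states that if $\nu$ is log-concave, $A$ is symmetric and convex, and $\nu(A)=\theta>\frac12$, then $\nu((tA)^c)\le\theta\big(\frac{1-\theta}{\theta}\big)^{(t+1)/2}$ for $t\ge1$. The ball of radius $5B$ has $\theta\ge\frac45$ by Markov's inequality, so
\begin{equation}\label{eq:tail}
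\nu(\|x\|>5Bt)\le2^{-t-1}\qquad(t\ge1).
\end{equation}

Couple the diffusions started at $z$ and at $0$ by reflection \citep{lindvall}. Since $f$ is convex, the drift does not increase their distance. Until they meet, this distance is therefore at most $\|z\|+\sqrt8\,\widetilde W_t$, for a standard scalar Brownian motion $\widetilde W$. By the reflection principle, for $\|z\|\le r$,
\[
\TV(P_s(z),P_s(0))\le\Pr\big(\sqrt8\,|\widetilde W_s|\le\|z\|\big)\le r/\sqrt{4\pi s}\le\tfrac14 .
\]

The signed measure $\sigma_x=P_t(x)-\nu$ has total mass zero, so $P_{t+s}(x)-\nu=\int(P_s(z)-P_s(0))\,\sigma_x(dz)$. Split this integral at $\|z\|=r$ and average over $x\sim\nu$. Since $\E|\sigma_x|(\R^d)=2\beta(t)$ and $\E|\sigma_x|\le2\nu$,
\[
\beta(t+s)\le\tfrac14\cdot2\beta(t)+2\nu(\|z\|>r)\le\tfrac12\beta(t)+2^{-k}.
\]
Iterating $k$ times from $\beta(0)\le1$ proves the lemma.
\end{proof}

\section{Proofs of Main Results}

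We take the theorems in order. The three proofs are independent of one another.

\subsection{Proof of the Generalization Bound}

We split the examples into groups whose members are far apart in time.

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $n=\lceil C_1K^2\Lambda/\Delta^2\rceil$ and $k=\lceil C_2\Lambda\rceil$. Since $\log n\le\log(2C_1)+3\Lambda$, we can fix absolute constants $C_1\ge3$ and then $C_2$ so that
\[
9K\sqrt{\log n/n}\le\Delta/4,\qquad e^{-n\Delta^2/8}+6n2^{-k}\le\delta\Delta/2 .
\]
Put $\tau=32B^2k^3$ and $j=\lceil\tau/\eta\rceil$. Integration by parts and \eqref{eq:tail} give $d=\E_\nu[x\cdot\nabla f(x)]\le L\,\E_\nu\|x\|^2=O(LB^2)$, so $\eta\le1/L=O(B^2)$. For $C$ large enough we therefore have $T\ge2n(\tau+\eta)$, and hence $m\ge nj$. Cutting each residue class modulo $j$ into runs, we partition $\{0,\dots,m-1\}$ into arithmetic progressions $J$ of step $j$ with $n\le|J|<2n$.

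The example $Z_i$ uses the path only on $[2i\eta,(2i+1)\eta]$. Within a progression, these intervals are separated by $(2j-1)\eta\ge\tau$. By the Markov property, replacing the last example by an independent copy changes the joint law by at most $\beta(\tau)$ in total variation. By induction, $(Z_i)_{i\in J}$ is within $2n\beta(\tau)$ of an independent sample. So by \eqref{eq:iid} and Lemma~\ref{lem:mix}, the gap $\Phi_J$ on these examples satisfies
\[
\Pr(\Phi_J>\Delta/2)\le e^{-n\Delta^2/8}+6n2^{-k}\le\delta\Delta/2 .
\]
Since $\Phi_J\le1$,
\[
\Phi\le\sum_J\frac{|J|}m\,\Phi_J\le\frac\Delta2+\sum_J\frac{|J|}m\,\mathbf 1\{\Phi_J>\Delta/2\}.
\]
By Markov's inequality, the last sum exceeds $\Delta/2$ with probability at most $\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kl}}\label{sec:kl}

Under the hypotheses of this theorem, the fraction in \eqref{eq:id} is at most $\Delta_{\max}$.

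\begin{proof}[Proof of Theorem~\ref{thm:kl}]
Use in turn $\log u\le u-1$, the equality $\avg{p}=\avg{p_*}=1$, identity \eqref{eq:id}, and the bounds \eqref{eq:w} and \eqref{eq:D}:
\[
\avg{p_*\log\frac{p_*}{p}}
\le\avg{\frac{p_*^2}{p}-p_*}
=\avg{\frac{(p-p_*)^2}{p}}
\le\frac{\Delta_{\max}^2}{\Delta_{\min}}\avg{\frac{w}{p_*}\,D}
\le\frac{8\Delta_{\max}^2(1+c_q)^2}{\Delta_{\min}}\,\etr .
\]
If $\Delta_{\max}\le\frac76$, then $8\Delta_{\max}^2\le16\le2(1+c_q)^3/\Delta_{\min}$, which gives the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:l1}}\label{sec:l1}

We first bound the true kernel. Once the Brownian bridge is fixed, $x_\eta$ is a function of one Gaussian vector, and this function cannot compress volume by much.

\begin{lemma}\label{lem:sup}
If $L\eta<2$, then $p_*(x,\cdot)\le M_\eta$ almost everywhere, for every $x$.
\end{lemma}

\begin{proof}
On $[0,\eta]$ write $\sqrt2\,W_t=b_t+tG/\eta$, where $G=\sqrt2\,W_\eta\sim\gN(0,2\eta I)$ is independent of the bridge $b$. Fix $x$ and $b$. Then $x_\eta=F(G)$, where $F(z)=X^z_\eta$ and
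\[
X^z_t=x-\int_0^t\nabla f(X_s^z)\,ds+b_t+tz/\eta .
\]
The difference $u_t=X_t^z-X_t^{z'}$ starts at $0$ and satisfies
\[
\dot u_t=(z-z')/\eta-\big(\nabla f(X^z_t)-\nabla f(X^{z'}_t)\big).
\]
By convexity of $f$, $u_t\cdot\dot u_t\le\|u_t\|\,\|z-z'\|/\eta$, so $\|u_t\|\le t\|z-z'\|/\eta$. Integrating the equation for $u$ now gives
\[
\|F(z)-F(z')\|\ge\|z-z'\|-L\int_0^\eta\|u_t\|\,dt\ge(1-L\eta/2)\,\|z-z'\| .
\]
Hence $\vol(F^{-1}(A))\le(1-L\eta/2)^{-d}\vol(A)$ for every Borel set $A$. The density of $G$ is at most $(4\pi\eta)^{-d/2}$, so $\Pr(F(G)\in A)\le M_\eta\vol(A)$. Averaging over $b$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
On $\{p\le p_*\}$ the fraction in \eqref{eq:id} is at most $1$. Since $p$ and $p_*$ have equal mass, Cauchy--Schwarz and \eqref{eq:D} give
\[
\tfrac12\avg{|p-p_*|}=\avg{(p_*-p)_+}\le\avg{\sqrt{wD}}\le\sqrt{\avg{w}\avg{D}}\le2\sqrt{\kappa\etr}.
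\]
This is the total variation bound. Lemma~\ref{lem:sup} then gives $\avg{p_*|p-p_*|}\le4M_\eta\sqrt{\kappa\etr}$, the first inequality in \eqref{eq:main}.

For the second, strong convexity gives $1\le\nu(0)\int e^{-\rho\|x\|^2/2}dx=\nu(0)(2\pi/\rho)^{d/2}$. So for $\eta\le1/L$,
\[
M_\eta\le(\pi\eta)^{-d/2}\le(2\pi\eta^2)^{-d/4}\le\sqrt{\nu(0)}\,(\rho\eta^2)^{-d/4}.\qedhere
\]
\end{proof}

\section{Conclusion}

Both recovery guarantees follow from identity \eqref{eq:id}. The KL and total variation bounds use no property of the diffusion, so they hold for any Markov kernel with a positive density and for any time step. The smallness of $\eta$ and the factor $\eta^{-d/2}$ enter only when the error is weighted by $p_*$.

The proofs do rely on $p$ being normalized, and they say nothing about the cost of finding a good classifier under that constraint. It would be useful to know for which expressive model classes this can be done efficiently.

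\appendix

\section{Omitted proofs}

\subsection{Omitted calculation for Theorem \ref{thm:l1} (Gaussian contrast)}\label{app:gauss}

We prove \eqref{eq:gauss}, which is needed only when \eqref{eq:cq} is not assumed. \citet{liu} use the variance $C_0\eta/2$, where $e^{-\|x-x'\|^2/(C_0\eta)}$ is the decay in their upper bound on the kernel. Such a bound for all small $\eta$ forces $C_0\ge4$, because $(x_\eta-x_0)/\sqrt\eta$ tends in law to $\gN(0,2I)$. Their contrast is thus the case $a=C_0/4\ge1$.

Let $\varphi$ be the density of $\gN(0,2\eta I)$ and let $Y_t=x+\sqrt2\,W_t$. We use a classical representation of the kernel \citep{dcfz}. Girsanov's theorem applies because $\nabla f$ grows at most linearly \citep[Corollary 3.5.16]{ks}. Combined with It\^o's formula for $f(Y_t)$, it shows that the law of the diffusion \eqref{eq:sde} on $[0,\eta]$, started at $x$, has density
\[
\exp\Big(\frac{f(x)-f(Y_\eta)}2+\int_0^\eta\Big[\tfrac12\operatorname{tr}\nabla^2f-\tfrac14\|\nabla f\|^2\Big](Y_t)\,dt\Big)
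\]
with respect to the law of $Y$. The integrand is at most $dL/2$, so
\[
p_*(x,x+z)\le e^{dL\eta/2}\,\varphi(z)\,\sqrt{\nu(x+z)/\nu(x)} .
\]
The point $x+z$ is the average of $x$ and $x+\frac32z$ with weights $\frac13$ and $\frac23$. Concavity of $f-\frac L2\|\cdot\|^2$ therefore gives $\frac12f(x)+f(x+\frac32z)\le\frac32f(x+z)+\frac38L\|z\|^2$. Together these bounds yield
\[
\nu(x)\,\frac{p_*(x,x+z)^3}{\varphi(z)^2}\le e^{3dL\eta/2}\,\nu(x+\tfrac32z)\,\varphi(z)\,e^{3L\|z\|^2/8}.
\]
Integrating the right side over $x$ and then over $z$ gives $e^{3dL\eta/2}(1-\frac32L\eta)^{-d/2}$, which is at most $e^{3dL\eta}$ when $L\eta\le\frac13$. Finally, $q(x,x+z)\ge a^{-d/2}\varphi(z)$ and $w\le4q+4p_*^3/q^2$. Hence $\kappa\le4+4a^de^{3dL\eta}\le8a^de^{3dL\eta}$. \qed

\end{document}
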